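# Rate-Optimal Bayesian Strategies for Routing in a Complete Network of Bernoulli Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A source sends $n$ packets to a destination through $N\le\infty$ fully connected relays. The links are undirected, and their unknown success probabilities are i.i.d. from a prior whose density near 1 is of order $(1-p)^{\beta-1}$. The source learns only whether each packet arrives. Put $\gamma=3\beta/(3\beta+2)$. For $N\ge n$ and every $\beta>0$, we prove that the minimal Bayes regret has exact order $n^\gamma$, which is $n^{3/5}$ for the uniform prior. For $\beta\ge1/2$ and $N$ at least a fixed power of $n$, it is $\min\{n^\gamma,N^{3/2}\}$ up to logarithmic factors, although the network has about $N^2/2$ unknown links. The lower bounds hold even if the source knows the prior and is told where each packet was lost. The upper bounds are attained without either piece of information.

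**Keywords:** Bandit problem, Bernoulli links, Bayesian strategy, routing, end-to-end feedback

## 1. Introduction

A source $s$ has $n$ packets to deliver to a destination $t$. Between these two *terminals* lie $N\le\infty$ relays, and every pair of nodes other than $\{s,t\}$ is joined by an undirected link. Link $e$ passes a packet with an unknown probability $p_e$, independently at each use. The $p_e$ are i.i.d. with distribution $F$. For each packet the source selects a *route*, that is, a simple path from $s$ to $t$. Under *end-to-end feedback* it observes only whether the packet arrives. Under *link feedback* it also observes which link lost the packet.

Let $P_i$ be the success probability of the $i$th route selected, and let $P^*$ be the supremum over all routes. The Bayes regret of a strategy is

$$R=E\sum_{i=1}^n(P^*-P_i).$$

We make one assumption on the prior.

**(A)** On some interval $[p_0,1]$, the distribution $F$ has a density $f$ with $c_1(1-p)^{\beta-1}\le f(p)\le c_2(1-p)^{\beta-1}$, where $p_0<1$ and $\beta,c_1,c_2>0$.

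The beta$(a,b)$ distribution satisfies (A) with $\beta=b$. When $N=\infty$ we have $P^*=1$, so $R$ is the expected number of lost packets.

Hung (2012) proposed the infinite-armed Bernoulli bandit as a model of one router with many unreliable downlinks, viewed as a component of a larger network. He gave strategies that minimize the long-run loss rate for known and unknown $F$. For a single router, the optimal growth rate of the number of failures is also known (Berry et al., 1997; Bonald and Proutière, 2013; Chan and Hu, 2018). These results apply to our network if every packet must use exactly one relay, because the routes are then independent arms. For the uniform prior they give order $n^{2/3}$. They do not cover routes that share links.

Shared links are treated in the literature on online routing, both with end-to-end feedback (Awerbuch and Kleinberg, 2008; Zhu and Modiano, 2018) and with feedback from individual links (Kveton et al., 2015; Sharon and Zhang, 2026). Talebi et al. (2018) compare the two kinds of feedback. That literature concerns arbitrary link parameters on a finite graph. Its guarantees deteriorate as the graph grows and say nothing when $N=\infty$.

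This paper determines the optimal regret for the whole network under (A). Write $\gamma=3\beta/(3\beta+2)$ and fix $\alpha>0$. With either kind of feedback, and whether or not $F$ is known, the optimal regret is

- of exact order $n^\gamma$ if $N\ge n$;
- $\min\{n^\gamma,N^{3/2}\}$ up to a power of $\ln n$ if $\beta\ge1/2$ and $N\ge n^\alpha$.

The exponent $3/2$ has a precedent in noiseless search. Angel et al. (2008) showed that order $N^{3/2}$ direct probes of links are necessary and sufficient to connect two nodes of a sparse random graph. Our lower bound uses the same birthday count, and our search of a finite network follows the bidirectional method analyzed by Luby and Ragde (1989).

The main difficulty is that a link cannot be probed directly. A very reliable link can be recognized cheaply only on a route that is already very reliable, and such routes are what we are trying to find. We break this circle by building test routes of successively higher quality. In effect, they let us probe a typical link at polylogarithmic cost.

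Section 2 proves the lower bounds and constructs the strategies for known priors. Section 3 removes the need to know $F$. Section 4 compares the rates for some beta priors, and Section 5 concludes.

## 2. Optimal Strategies for Known Priors

### 2.1. Preliminaries

The *weight* of link $e$ is $w_e=-\ln p_e$, and the weight of a path is the sum over its links. A route of weight $W$ succeeds with probability $e^{-W}$. Let $W^*=-\ln P^*$, and let $G$ be the distribution function of $w_e$. By (A), $G$ has a density of order $x^{\beta-1}$ near 0, and $G(x)$ is of order $x^\beta$ on $(0,1]$.

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $F$ and $\alpha$. The notation $\tilde O$ hides a factor $(\ln n)^C$. A *level* is a number $2^{-j}$ with $j\ge0$ an integer. Put $L=\lceil\ln^2n\rceil$. An event holds *with high probability* (whp) if it fails with probability at most $e^{-cL}$. Any $n^C$ such events hold together whp, and their failure adds $o(1)$ to the regret.

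The *loss* of a procedure is the number of packets it loses. Its expected loss bounds its contribution to $R$. We describe procedures as if packets were unlimited; they stop when the $n$th packet has been sent.

**Lemma 1.** *Let $0<\delta\le y\le4$ and $k\ge1$. For a route of any weight $W$, one can estimate $\min(W,y)$ with loss $O(ky^2/\delta^2)$, so that the error exceeds $\delta$ with probability at most $2e^{-ck}$.*

*Proof.* Plan to send $m=\lceil ky/\delta^2\rceil$ packets, and let $\hat q$ be the fraction lost. With $q_y=1-e^{-y}$, report $-\ln(1-\min(\hat q,q_y))$. The report is determined once $mq_y$ packets are lost, so we stop then. The loss is at most $my+1$.

The map $q\mapsto-\ln(1-q)$ is $e^4$-Lipschitz on $[0,q_y]$. If $W\le y$, each observation has variance at most $y$, and Bernstein's inequality gives the claim. If $W>y$, only downward errors are possible, and they are no more likely than at $W=y$. ∎

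We call this *measuring* the route with cap $y$ and error $\delta$. We take $k=L$ unless stated otherwise. The first $n^C$ such measurements are all accurate whp, and we argue on that event.

For finite $N$, split the relays into 16 ordered *blocks* whose sizes differ by at most one. Group the blocks into four *classes* of four blocks each. A *segment* is an initial part of a block. Let $\rho=\rho(N)$ be the smallest level that is at least $L^{1+2/\beta}N^{-1/\beta}$.

We use the following consequence of Chernoff's bound. Suppose each link between $k\ge1$ nodes and $m$ other nodes is independently *light* with probability $g$, where $mg\ge cL$. Then whp the number of the $m$ nodes reached by a light link is at least

$$\tfrac14\min(kmg,\,m).\tag{1}$$

**Lemma 2.** *If $n^\alpha\le N\le n$, the following hold whp.*

*(a) For every node $r$, segment $S$ and $y>0$, at most $C(|S|y^\beta+L)$ links from $r$ to $S$ have weight at most $y$.*

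*(b) Any two nodes are joined by a path of weight at most $\rho$ whose interior nodes are relays.*

*Proof.* Part (a) follows from Chernoff's bound at $O(\ln n)$ levels, a union bound, and monotonicity in $y$.

For (b), arrange the other relays in $\lceil\log_2N\rceil$ equal layers, discarding any remainder. Call a link light if its weight is at most $(L^2/N)^{1/\beta}$. By (1), the set reached from the first node at least doubles from layer to layer until it fills a quarter of a layer, and it then stays at least that large. The second node has a light link to the last set whp. The resulting path has $O(\ln n)$ light links, so its weight is at most $\rho$. ∎

**Theorem 1.** *Assume (A), and allow link feedback and knowledge of $F$. Every strategy has $R\ge cn^\gamma$ if $N\ge n$, and $R\ge(\ln n)^{-C}\min\{n^\gamma,N^{3/2}\}$ if $N\ge n^\alpha$.*

*Proof.* Let $\varepsilon=\varepsilon_n\to0$ be such that $W^*\le\varepsilon/2$ whp. We show that

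$$R\ge c\min\{\varepsilon^{-3\beta/2},\,n\varepsilon\}.\tag{2}$$

Fix $w_0>0$ with $G(w_0)<1$. For each packet, toss the transmission coins of all links on its route. Reveal these coins in order, and expose the weight of each link not exposed before. Stop at the end of the route or at the first *blocker*, meaning a newly exposed link that has weight above $w_0$ and fails.

This reveals at least as much as link feedback. Hence the weights and first coins of successively exposed links form an i.i.d. sequence, which we pad with dummy terms if it ends. Each term is a blocker with a fixed probability $\theta>0$.

Call a link light if its weight is at most $\varepsilon$. Put $g=G(\varepsilon)$ and $M=\lfloor g^{-3/2}/4\rfloor$, and let $J$ be the number of light terms among the first $M$. Call an exposed link a *bridge* if, just before its exposure, the components of $s$ and $t$ in the graph of exposed light links are distinct and the link joins them.

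During the first $M$ exposures these components only grow, and each has at most $J+1$ nodes. So there are at most $(J+1)^2$ bridges. Each is light with conditional probability $g$. The probability that the first $M$ exposed links contain a route made of light links is therefore at most

$$g\,E(J+1)^2\le g(M^2g^2+3Mg+1)\le\tfrac1{16}+o(1).$$

Thus, with probability at least $1/2$, there is no such route, the first $M$ terms contain at least $\theta M/2$ blockers, and $W^*\le\varepsilon/2$. On this event there are two cases.

- If at least $M$ links are exposed, then at least $\theta M/2$ different packets meet a blocker. Each has regret at least $e^{-\varepsilon/2}-e^{-w_0}\ge c$.
- Otherwise every selected route either contains a blocker, or is fully exposed and contains a link that is not light. Each packet then has regret at least $e^{-\varepsilon/2}-e^{-\varepsilon}\ge\varepsilon/4$.

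This proves (2). For $N\ge n$, take $\varepsilon=n^{-2/(3\beta+2)}$, which is allowed by Lemma 2(b) applied to $n$ of the relays. For $N\ge n^\alpha$, take $\varepsilon=2\rho(N')$ with $N'=\min(N,\lceil n^{2\gamma/3}\rceil)$. ∎

### 2.2. Probing Single Links

From now on the feedback is end-to-end. In this subsection $n^\alpha\le N\le n$; larger networks will be restricted to a subnetwork.

An *$x$-access* of a relay $u$ consists of an *entry* from $s$ to $u$ and an *exit* from $u$ to $t$ through each of the three classes not containing $u$. Each of these six paths has weight at most $x$, has at most five links, and has its interior nodes in the given class.

Level $x$ is *available* if we have a procedure with two properties:

- It finds an $x$-access of any given relay with loss at most $A(x)=CL^4x^{-\beta}$.
- All the entries it finds through one class share their first link, and all the exits through one class share their last link.

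The next lemma uses a four-path identity known in network tomography (Ma et al., 2014).

**Lemma 3.** *Let $0<\delta\le x\le1$.*

*(a) Given $x$-accesses of relays $u$ and $v$, one can estimate $\min(w_{uv},x)$ within $\delta$ with loss $O(Lx^2/\delta^2)$.*

*(b) Suppose level $x$ is available, and fix a terminal $r$ and a class. For any $v$ in that class, one can estimate $\tau+a_v$ within $\delta$ with loss $O(A(x)+Lx^2/\delta^2)$. Here $\tau$ does not depend on $v$, and $\min(w_{rv},x)\le a_v\le w_{rv}$.*

*Proof.* (a) Choose two classes that contain neither $u$ nor $v$. Use entries through the first and exits through the second. Let $W_{uv}$ be the weight of the route formed by the entry of $u$, the link $uv$ and the exit of $v$. Let $W_{uu}$ be the weight of the route formed by the entry and exit of $u$. Define $W_{vu}$ and $W_{vv}$ likewise. All four paths are simple, and

$$w_{uv}=\tfrac12(W_{uv}+W_{vu}-W_{uu}-W_{vv}).\tag{3}$$

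If the four weights are capped at $3x$, the right side lies between $\min(w_{uv},x)$ and $w_{uv}$. So it suffices to measure them with cap $3x$ and error $\delta/2$, substitute in (3), and truncate the result at $x$.

(b) By symmetry let $r=s$. Follow the link $sv$ by the exit of $v$ through a fixed other class, and let $\omega\le x$ be the weight of that exit. The weight of this route, capped at $2x$, is $\omega+a_v$ with $a_v=\min(w_{sv},2x-\omega)$. Measure it within $\delta/5$.

The exit has at most four links between relays, each of weight at most $x$. Find accesses of their endpoints, estimate their weights within $\delta/5$ by (a), and subtract. What remains of $\omega$ is the weight $\tau$ of the common last link. ∎

**Lemma 4.** *Suppose all levels at least $b$ are available. Let $r$ be a node and $S$ a subset of one class with $r\notin S$. Let $x\le1/4$ be a level and $\kappa\ge1$ a power of two. If $r$ is a terminal, assume that $w_{rv}\le x$ for some $v\in S$. Then one can find a set $S'$ with*

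$$\{v\in S:w_{rv}\le x\}\subseteq S'\subseteq\{v\in S:w_{rv}\le3x\}$$

*with loss at most*

$$C\sum_y n_y\left(A(y')+L(y'/y)^2\right),\qquad y'=\min\{1,\max(4\kappa y,b)\}.\tag{4}$$

*The sum is over the levels in $[x,1/4]$. Here $n_{1/4}=|S|$, and $n_y=\#\{v\in S:w_{rv}\le6y\}$ for $y<1/4$.*

*Proof.* For $y=1/4,1/8,\dots,x$, apply Lemma 3 at level $y'\ge4y$, with error $y/4$, to each remaining $v$. If $r$ is a relay, discard $v$ when its estimate exceeds $3y/2$. If $r$ is a terminal, discard $v$ when its estimate exceeds the smallest estimate by more than $3y/2$.

In both cases every remaining $v$ with $w_{rv}\le y$ is kept. In the relay case a survivor has $\min(w_{rv},y')\le7y/4$. In the terminal case a link of weight at most $x$ is still present, so a survivor has $a_v\le x+2y\le3y$. In either case $w_{rv}\le3y$, because $y'>3y$. Hence at most $n_y$ relays enter round $y$, and (4) follows. ∎

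We call this *scanning* from $r$ to $S$ at level $x$, and take $\kappa=1$ unless stated otherwise. If $S$ is a segment (with $r$ removed) and $|S|x^\beta\ge cL$, Lemma 2(a) gives $n_y=O(|S|y^\beta)$. The loss of the scan is then

$$\tilde O\big(|S|\max\{1,\,b^2x^{\beta-2}\}\big).\tag{5}$$

We can now build each level from the ones above it. Put $m(x)=\lceil Lx^{-4\beta/3}\rceil$.

**Lemma 5.** *If $b$ is a level with $16\,m(b)\le N$, then whp all levels at least $b$ can be made available with total loss $\tilde O(b^{-2\beta})$.*

*Proof.* **Level 1.** In each class, whp one of the first $L$ relays $h$ of the first block has $w_{sh}+w_{ht}\le1/8$. Measure these routes with cap 1 and error $1/16$, and take the smallest estimate. This gives a *hub* $h$ with $w_{sh}+w_{ht}\le1/4$.

Now take a relay $u$ and two other classes, with hubs $h$ and $h'$. Consider the routes $(s,h,z_i,u,z_i',h',t)$ for $i\le L$, where $z_i,z_i'$ are the $i$th relays in the second blocks of these classes. Whp, for every possible triple $(h,h',u)$, there is an $i$ for which the four middle links have total weight at most $1/4$. Measuring as before finds a route of weight at most $7/8$, and hence an entry and an exit. So an access costs $O(L^2)$.

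**From $2x$ to $x$.** Write $m=m(x)$. Fix a class and a terminal $r$, and let $Z_0,\dots,Z_3$ be the segments of length $m$ in the four blocks of the class. Call a link light if its weight is at most $x/16$. This has probability $g$ of order $x^\beta$.

Whp $r$ has a light link to $Z_0$. Three applications of (1) show that whp each $h\in Z_0$ reaches at least

$$c\min\{(mg)^3,m\}\ge cLx^{-\beta}$$

nodes of $Z_3$ by paths of light links through $Z_1$ and $Z_2$. This set depends only on links within the class. Hence whp, simultaneously for all $h\in Z_0$ and all relays $u$ outside the class, $u$ has a light link to that set.

Perform the following scans at level $x/16$, using the levels at least $2x$.

1. Scan from $r$ to $Z_0$, and let $Q_0=\{h\}$ for any relay $h$ returned.
2. For $i=1,2,3$, scan from every node of $Q_{i-1}$ to $Z_i$, and let $Q_i$ be the union of the results.

Then find and store a $2x$-access of every node of $Q_3$.

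By Lemma 2(a), $|Q_i|\le(CLx^{-\beta/3})^i$. There are thus $\tilde O(x^{-2\beta/3})$ scans, each with loss $\tilde O(m)$ by (5). Storing the accesses costs at most $|Q_3|A(2x)$. The total is $\tilde O(x^{-2\beta})$. Do this for all classes and both terminals.

To find an $x$-access of $u$, first find a $2x$-access. For each relevant set $Q_3$, use Lemma 3(a) to estimate all links from $u$ to $Q_3$ within $x/16$, and take the smallest estimate. The scans return every light link, so $u$ has a light link to $Q_3$. The selected link therefore has weight at most $3x/16$.

Together with the scanned links, it gives a five-link path between $r$ and $u$. This path has weight at most $15x/16$ and contains the common link $rh$. The loss beyond that of the $2x$-access is $O(L|Q_3|)=O(L^4x^{-\beta})$. Summing this geometric series over the levels gives the bound $A(x)$, with a constant that does not depend on $x$. ∎

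### 2.3. An Optimal Strategy for Large Networks

To avoid logarithmic factors, we discard most terminal links by a preliminary test of constant expected loss. Let $\xi=2^{-I}$, and call a relay $z$ an *anchor* if $w_{sz}+w_{zt}\le\xi/8$. Given a list of anchors, the *screening test* of a link $su$ has stages $i=1,\dots,I$. At stage $i$ put

$$x=2^{-i},\qquad y=x^{2/(2+\beta)},\qquad k_i=2\lceil i^2y^{-\beta}\rceil.$$

With probability $e^{-i^2}$ the stage is passed automatically. Otherwise proceed as follows, with $k=i^2$ in Lemma 1.

1. Measure $(s,u,z,t)$ for the first $k_i$ anchors $z$, with cap $y$ and error $y/8$. Let $z,z'$ have the two smallest estimates.
2. Measure $(s,u,z,t)$, $(s,u,z',t)$ and $(s,z,u,z',t)$, with cap $4y$ and error $x/8$. Call the estimates $\hat W_1,\hat W_2,\hat W_3$.
3. Pass the stage if $\hat W_1,\hat W_2\le2y$ and $\hat W_1+\hat W_2-\hat W_3\le x$. Otherwise reject $u$.

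**Lemma 6.** *Suppose $k_I$ anchors are given and the links of $u$ have not been used. The test has expected loss $O(1)$, and $u$ passes all stages with probability $O(\xi^\beta)$. Given any value $w_{su}\le\xi/8$, it passes all stages with probability at least $c$.*

*Proof.* The true weights of the three routes, when finite, satisfy

$$W_1+W_2-W_3=2w_{su}+w_{zt}-w_{sz}.\tag{6}$$

Suppose the three measurements are accurate and step 3 is passed. Then $W_1$ and $W_2$ are below the cap, and $\hat W_3\le W_3+x/8$. So (6) gives $2w_{su}\le x+3x/8+x/8$, and $w_{su}\le x$. Stage $i$ is therefore passed with probability at most $G(2^{-i})+Ce^{-ci^2}=O(2^{-i\beta})$.

Since $(y/x)^2=y^{-\beta}$, stage $i$ has loss $O(i^42^{2i\beta/(2+\beta)})$. As $2\beta/(2+\beta)<\beta$, the expected losses of the stages are summable.

Now let $w_{su}\le\xi/8$. Except with probability $Ck_ie^{-ci^2}$, all measurements of stage $i$ are accurate and two of its anchors have $w_{uz}\le y/4$. In that case the selected routes have $W_1,W_2\le3y/4$ and $W_3\le2y$. By (6), $\hat W_1+\hat W_2-\hat W_3\le3x/4$, so the stage is passed.

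Choose a constant $i_0$ such that these exceptional probabilities sum to at most $1/2$ over $i>i_0$. Independently of them, the first $i_0$ stages are all passed automatically with positive probability. ∎

Links to $t$ are screened in the same way, with the terminals exchanged. Put

$$M=\lceil n^\gamma\rceil,\qquad\varepsilon=M^{-2/(3\beta)},$$

so that $n\varepsilon\le M$. Choose the following numbers, each rounded to a power of two:

$$\kappa\approx M^{1/(16+6\beta)},\qquad\xi\approx\kappa^{-5/\beta},\qquad b\approx\kappa M^{-1/(2\beta)},\qquad\sigma\approx\kappa^{-1}M^{-1/(2\beta)}.$$

For large $n$ we have $\varepsilon\le\sigma\le b\le1/4$ and $\varepsilon\le\xi/8$. Form the blocks from $16M$ of the relays, and let $U,U'$ be two different blocks.

• **The three-hop strategy.**

1. Take $\lceil L\xi^{-3\beta}\rceil$ relays $z$ outside the blocks. Measure $(s,z,t)$ with cap $\xi$ and error $\xi/32$. List as anchors those with estimate at most $3\xi/32$.
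2. Screen the links from $s$ to $U$ and from $t$ to $U'$. Let $S$ and $T$ be the sets of survivors.
3. Make all levels at least $b$ available. Scan from $s$ to $S$ and from $t$ to $T$ at level $\sigma$, with the above $\kappa$. Call the results $S'$ and $T'$.
4. Measure every route $(s,u,v,t)$ with $u\in S'$ and $v\in T'$, with cap $L^{2/\beta}\varepsilon$ and error $\varepsilon$. Send all remaining packets along the route with the smallest estimate.

**Theorem 2.** *Assume (A) and $n\le N\le\infty$. The three-hop strategy loses $O(n^\gamma)$ packets in expectation. Hence the minimal Bayes regret has order $n^\gamma$ under both kinds of feedback.*

*Proof.* Whp Step 1 finds at least $cL\xi^{-\beta}\ge k_I$ anchors. Its loss is $\tilde O(\kappa^{15})=o(M)$.

By Lemma 6, Step 2 has expected loss $O(M)$, and $E(|S|+|T|)=O(M\kappa^{-5})$. Let $S_0\subseteq S$ and $T_0\subseteq T$ consist of the survivors whose screened link has weight at most $\varepsilon$. Given the anchors and their terminal weights, the tests are independent. So whp

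$$|S_0|,\ |T_0|\ge cMG(\varepsilon)\ge cM^{1/3}.$$

In Step 3, $m(b)\le M$, so Lemma 5 applies, with loss $\tilde O(M\kappa^{-2\beta})$. The scans are legitimate because $S_0$ and $T_0$ are nonempty. In (4) we have $n_y\le\min\{|S|,CMy^\beta\}$ and $y'/y=O(\kappa^2)$. Also, either $y'=1$ or $y'\ge\kappa y$. The scan from $s$ therefore has loss

$$\tilde O(M\kappa^{-\beta}+|S|\kappa^4),$$

whose expectation is $o(M)$. The same holds for $t$.

By Lemma 2(a), $|S'|$ and $|T'|$ are $O(M\sigma^\beta)=O(M^{1/2}\kappa^{-\beta})$. So the measurements of Step 4 have loss $\tilde O(M\kappa^{-2\beta})=o(M)$.

It remains to bound the weight of the final route. The sets $S_0\subseteq S'$ and $T_0\subseteq T'$ are independent of the links between $U$ and $U'$. When they have the sizes above, the smallest weight $Z$ of a link between them satisfies

$$P(Z>z\mid S_0,T_0)\le\exp(-cM^{2/3}G(z))\le\exp(-c(z/\varepsilon)^\beta),\qquad0<z\le1.$$

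Thus $E\min(Z,1)=O(\varepsilon)$, and whp $Z\le L^{1/\beta}\varepsilon$. On that event $4\varepsilon+Z$ is below the cap in Step 4, so the selected route has weight at most $4\varepsilon+Z$. The remaining packets have expected loss $O(n\varepsilon)=O(M)$. Theorem 1 gives the matching lower bound. ∎

**Remark 1.** The strategy never resolves the terminal links to the precision $\varepsilon$ of the final route. It stops at the coarser level $\sigma$ and lets Step 4 select all three links together. This is why Theorem 2 holds for every $\beta>0$.

### 2.4. A Nearly Optimal Strategy for Smaller Networks

In a smaller network we must compete with the best route, which may have many links. Let $n^\alpha\le N\le n$. In this subsection put

$$\varepsilon=N^{-1/\beta},\qquad\eta=L^{-1/\beta}\varepsilon,\qquad H=\lceil2L\rho/\eta\rceil,\qquad K=\lceil\sqrt N\,L^{11+3\beta+2/\beta}\rceil,\qquad y_0=3\rho H.$$

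Thus $H=\tilde O(1)$ and $y_0=\tilde O(\varepsilon)$. Let $d$ be the shortest-path distance in the graph of relays, and let $B(u,r)$ be its closed balls.

**Lemma 7.** *Whp every simple path of weight at most $\rho$ has at most $H$ links. Moreover, whp every relay $z$ on a shortest path between any relays $u$ and $v$ satisfies*

$$\min\{|B(u,d(u,z)+\eta)|,\ |B(v,d(v,z)+\eta)|\}<K.\tag{7}$$

*Proof.* The expected number of trees on $L$ nodes whose links all have weight at most $\eta$ is at most

$$\binom{N+2}{L}L^{L-2}G(\eta)^{L-1}\le N(C/L)^{L-1}.$$

So whp all components formed by such links have fewer than $L$ nodes. A path of weight at most $\rho$ has at most $\rho/\eta$ heavier links, which gives the first claim.

Let $r\ge0$. A shortest path from $u$ to a node of $B(u,r+\eta)\setminus B(u,r)$ leaves $B(u,r)$ along a link of weight at most $\rho$, by Lemma 2(b). It then stays in one of the components above. By Lemma 2(a), each node has $O(L^{\beta+2})$ links of weight at most $\rho$. Hence

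$$|B(u,r+\eta)|\le\Lambda|B(u,r)|,\qquad\Lambda=CL^{\beta+3}.\tag{8}$$

Suppose (7) fails. Put $r=\eta(\lfloor d(u,z)/\eta\rfloor-1)$, and define $r'$ likewise for $v$. Both are nonnegative, since balls of radius $2\eta$ have at most $\Lambda^2<K$ nodes. By (8),

$$|B(u,r)|,\ |B(v,r')|\ge K/\Lambda^3,\qquad d(u,v)\ge r+r'+2\eta.\tag{9}$$

There are only $\tilde O(N^2)$ choices of $(u,v,r,r')$, with $r,r'\le\rho$. So it suffices to bound the probability of (9) for one choice.

Under (9) the two balls are disjoint. Condition on their being given disjoint sets, and on all weights except those of the links between them. The distances from each center within its ball are then fixed. For $i\in B(u,r)$ and $j\in B(v,r')$, the weights $w_{ij}$ are independent, and each is conditioned only to exceed

$$\theta_{ij}=\max\{r-d(u,i),\ r'-d(v,j)\}\in[0,\rho].$$

If some $w_{ij}$ lies in $(\theta_{ij}+\eta,\theta_{ij}+2\eta)$, then $d(u,v)<r+r'+2\eta$. By (A), each does so with probability at least

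$$c\eta\min(\eta^{\beta-1},\rho^{\beta-1})\ge\frac{c}{NL^{2+3/\beta}}.$$

There are at least $K^2/\Lambda^6\ge cNL^{4+4/\beta}$ such links. So (9) has probability at most $e^{-cL}$. ∎

The next lemma adapts the isolation argument of Beier and Vöcking (2006) to a density that may be unbounded.

**Lemma 8.** *Let $\beta\ge1/2$ and $x>0$. The probability that two different routes both have weight at most $\min(W^*+x,y_0)$ is $\tilde O(Nx/\varepsilon)$.*

*Proof.* For a link $e$, let $\theta_e$ be the value of $w_e$ at which the best route through $e$ ties with the best route avoiding $e$. At each endpoint of $e$ take the smallest weight of another incident link, and let $\mu_e$ be the larger of these two weights. The pair $(\theta_e,\mu_e)$ is independent of $w_e$.

Given two routes as in the statement, let $e$ be the heaviest link in their symmetric difference. Then $|w_e-\theta_e|\le x$. All degrees in the symmetric difference are even, so $\mu_e\le w_e\le y_0$.

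If $\beta\ge1$, a union bound over $e$ gives probability at most $CN^2xy_0^{\beta-1}$. If $\beta<1$, it gives at most $Cx\sum_eE\mu_e^{\beta-1}$. In this case $P(\mu_e\le y)\le(NG(y))^2\le C(y/\varepsilon)^{2\beta}$ and $2\beta>1-\beta$, so $E\mu_e^{\beta-1}\le C\varepsilon^{\beta-1}$. Both bounds are $\tilde O(Nx/\varepsilon)$, because $N\varepsilon^\beta=1$. ∎

The last ingredient is a volumetric spanner (Hazan and Karnin, 2016). We include its standard determinant construction.

**Lemma 9.** *Let $\mathcal A$ be a set of routes that together use $D$ links. Suppose each has at most $H$ links and weight at most $y_0$, and let $x\le y_0$. Whp all their weights can be estimated within $x$ by sending an expected $O(DHLy_0/x^2)$ packets, all along routes of $\mathcal A$.*

*Proof.* Identify routes with their incidence vectors, and work in their linear span. Choose $v_1,\dots,v_{2D}\in\mathcal A$, with repetition allowed, to maximize $\det V$, where $V=\sum_iv_iv_i^\top$. Some $i$ has $v_i^\top V^{-1}v_i\le1/2$. Replacing this $v_i$ by any $v\in\mathcal A$ multiplies the determinant by at least $(1+v^\top V^{-1}v)/2$. Hence $v^\top V^{-1}v\le1$. With $a_i=v_i^\top V^{-1}v$, we get $v=\sum_ia_iv_i$ and $\sum_ia_i^2\le1$.

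On a route with weight $W$ and loss probability $q\le y_0\le1/2$, let $Y$ be the number of packets lost before the first delivery. Put $X=\sum_{j=1}^Y1/j$. Then

$$EX=\sum_{j\ge1}q^j/j=W,\qquad EX^j\le EY^j\le C^jj!\,y_0.$$

Average $\lceil HLy_0/x^2\rceil$ independent copies of $X$ for each $v_i$, and combine the averages with the coefficients $a_i$. By Bernstein's inequality, the error for any one route exceeds $x$ with probability at most $2e^{-cHL}$. A union bound over at most $(N+1)^H$ routes proves the accuracy claim. Each copy of $X$ takes at most two packets in expectation. ∎

• **The two-ended strategy.** Keep only $\min(N,\lceil n^{2\gamma/3}\rceil)$ relays, and use this number as $N$ in all definitions.

1. Let $b$ be the smallest level with $16\,m(b)\le N$. Make all levels at least $b$ available.
2. Scan from each terminal to every block at level $\rho$.
3. From each relay returned, run Dijkstra's algorithm on the relays until $K$ of them are settled. On settling a relay, scan from it to every block at level $\rho$. Estimate each link returned within $\delta=\eta/(2H)$, using Lemma 3(a) at level $b$. Its length as an outgoing arc is this estimate plus $\delta$.
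4. Let $\mathcal A_0$ be the set of routes with at most $H$ links, all returned in Steps 2 and 3. In phase $k=0,1,\dots$, put $x_k=2^{-k}y_0$. If $\mathcal A_k$ has one route, use it for all remaining packets. Otherwise estimate the weights in $\mathcal A_k$ within $x_k/8$ by Lemma 9. Let $\mathcal A_{k+1}$ consist of the routes whose estimate is within $x_k/4$ of the smallest.

**Theorem 3.** *Assume (A) with $\beta\ge1/2$, and let $N\ge n^\alpha$. The two-ended strategy has $R=\tilde O(\min\{n^\gamma,N^{3/2}\})$. This is optimal up to a power of $\ln n$, even among strategies with link feedback.*

*Proof.* If relays are dropped, Lemma 2(b) shows that this costs at most $n\rho+o(1)=\tilde O(n^\gamma)$. It therefore suffices to prove the bound $\tilde O(N^{3/2})$ in the retained network.

**Loss of the search.** Since $b^\beta$ has order $(L/N)^{3/4}$, Step 1 has loss $\tilde O(N^{3/2})$. Also $b\ge3\rho$, and because $\beta\ge1/2$,

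$$(b/\varepsilon)^2=\tilde O(N^{1/(2\beta)})=\tilde O(N).\tag{10}$$

Whp each terminal has a link of weight at most $\rho$ to every block, so Step 2 is legitimate. By (5) and (10), each scan in Steps 2 and 3 has loss $\tilde O(N)$. It returns $\tilde O(1)$ links, by Lemma 2(a). Estimating one of them has loss $\tilde O(b^{-\beta}+b^2/\delta^2)=\tilde O(N)$. There are $\tilde O(\sqrt N)$ scans. So these steps have loss $\tilde O(N^{3/2})$ and return $D=\tilde O(\sqrt N)$ links in all.

**The best route belongs to $\mathcal A_0$.** It has weight at most $\rho$ and at most $H$ links. Its first and last relays $u,v$ are returned in Step 2, and between them it is a shortest path.

Every arc length lies between the true weight and the true weight plus $2\delta$. Suppose a relay $z$ is not settled in the search from $u$. The first unsettled node on a shortest path from $u$ to $z$ has tentative distance at most $d(u,z)+2H\delta=d(u,z)+\eta$. All $K$ settled nodes therefore lie in $B(u,d(u,z)+\eta)$. The same argument applies to $v$.

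By (7), every relay on the best route is settled in one of the two searches. Hence all links of that route are returned.

**Regret of Step 4.** All routes in $\mathcal A_0$ have weight at most $3\rho H=y_0$. By induction, $\mathcal A_k$ contains the best route, and all its routes have weight at most $W^*+x_k$. Given the weights and an accurate past, phase $k$ thus has expected regret

$$O(DHLy_0/x_k)=\tilde O(\sqrt N\,\varepsilon/x_k).$$

Its regret is zero unless $\mathcal A_k$ contains two routes. By Lemma 8, this has probability $\tilde O(Nx_k/\varepsilon)$. So each phase contributes $\tilde O(N^{3/2})$. A completed phase $k$ uses at least $4^k$ packets, so only $O(\ln n)$ phases occur. The lower bound is Theorem 1. ∎

**Remark 2.** Both strategies depend on $F$ only through $\beta$. Up to rounding, every tuning parameter is a product of numbers in $[n^{-C},n^C]$ raised to powers that are smooth functions of $\beta$. Using $\beta+O(1/\ln n)$ in place of $\beta$ therefore changes each parameter by a bounded factor. The proofs use only the orders of magnitude of these parameters, so Theorems 2 and 3 remain valid after such a change.

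## 3. An Optimal Strategy for Unknown Priors

Following the two-stage plan of Hung (2012), we first learn about the prior and then apply a strategy designed for known priors. By Remark 2, only $\beta$ has to be learned.

• **The empirical routing strategy.** In round $j=1,2,\dots$, put $y=2^{-j}$ and examine relays $z=1,2,\dots$ in order, at most $\min(N,y\sqrt n)$ of them. Measure $(s,z,t)$ with cap $2y$ and error $y/4$, and accept $z$ if the estimate is at most $3y/4$. The round succeeds as soon as $L$ relays are accepted. Let $K_j$ be the number examined.

Stop at the first unsuccessful round, and let $J$ be the round before it. Round

$$\frac{\log_2(K_J/L)}{2J}$$

up to a positive multiple $\hat\beta$ of $1/\lceil\ln n\rceil$, taking $\hat\beta=1$ if $J=0$. With parameter $\hat\beta$, run the three-hop strategy if $N\ge n$ and the two-ended strategy otherwise. If any step cannot be carried out, use an arbitrary route from then on.

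**Theorem 4.** *The empirical routing strategy uses only $n$, $N$ and end-to-end feedback. For every prior satisfying (A), it has $R=O(n^\gamma)$ when $N\ge n$. If $\beta\ge1/2$, it has $R=\tilde O(\min\{n^\gamma,N^{3/2}\})$ when $N\ge n^\alpha$. The implied constants depend on $F$ and $\alpha$.*

*Proof.* The weights $w_{sz}+w_{zt}$ are i.i.d. Each is at most $y$ with probability between $G(y/2)^2$ and $G(y)^2$, which is of order $y^{2\beta}$. Round $j$ accepts all examined weights at most $y/2$ and none above $y$. By Chernoff's bound, whp the number of relays needed for $L$ acceptances lies between $cL2^{2\beta j}$ and $CL2^{2\beta j}$ in each of the $O(\ln n)$ rounds.

Since $N$ is at least a fixed power of $n$, it follows that $J\ge c\ln n$. Hence $\hat\beta=\beta+O(1/\ln n)$ whp. Each round examines at most

$$\min\{N,\ y\sqrt n,\ CLy^{-2\beta}\}=\tilde O(\min\{N,\ n^{\beta/(2\beta+1)}\})$$

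relays, with loss $O(L)$ for each. Since $\beta/(2\beta+1)<\gamma$, the learning stage is negligible.

The estimate depends on links that are used again later, so we cannot simply condition on it. However, whp $\hat\beta$ lies in a deterministic set $\mathcal B$ of $O(1)$ grid points. Let $r(\beta',w)\ge0$ be the expected regret over $n$ packets of the second-stage strategy with parameter $\beta'$, given all weights $w$. The second stage contributes at most

$$E\,r(\hat\beta,w)\le\sum_{\beta'\in\mathcal B}E\,r(\beta',w)+o(1).$$

Remark 2 bounds each term of the sum. ∎

## 4. Performance Assessment

Table 1 gives the proved orders for the five priors simulated by Hung (2012). The one-relay column is the classical infinite-armed problem, whose arms have tail exponent $2\beta$. Its optimal order is $n^{2\beta/(2\beta+1)}$ (Bonald and Proutière, 2013). The last column gives the number of relays, $n^{2\gamma/3}$, with which the two-ended strategy already attains the optimal loss up to logarithmic factors.

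**Table 1.** Order of the minimal expected number of lost packets when $N=\infty$.

| Prior | $\beta$ | One relay per route | Arbitrary routes | Relays that suffice |
|---|---|---|---|---|
| beta(0.5, 0.5) | 1/2 | $n^{1/2}$ | $n^{3/7}$ | $n^{2/7}$ |
| beta(1, 1), beta(2, 1) | 1 | $n^{2/3}$ | $n^{3/5}$ | $n^{2/5}$ |
| beta(1, 2), beta(2, 2) | 2 | $n^{4/5}$ | $n^{3/4}$ | $n^{1/2}$ |

In each case, allowing longer routes improves the loss by a power of $n$, although every extra hop is another chance to lose a packet. Knowing the prior and the location of each loss improves it by at most a constant factor.

## 5. Concluding Remarks

For a complete undirected network whose prior satisfies (A), we have found the exact order of the optimal Bayes regret when $N\ge n$. For $\beta\ge1/2$, we have found it up to logarithmic factors whenever $N$ is at least a fixed power of $n$. In both regimes one bit of feedback per packet suffices, and the prior need not be known.

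Two cases remain open. When $\beta<1/2$, estimate (10) fails, and we do not know whether end-to-end feedback can attain $N^{3/2}$ in the smaller networks. Also, identities (3) and (6) require a link to be equally reliable in both directions, so our upper bounds do not cover directed networks.
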